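# The Support Vector Machine Path, One Bound at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hastie, Rosset, Tibshirani and Zhu (2004) showed that the Lagrange multipliers of the support vector machine (SVM) are piecewise linear in the regularization parameter. The usual proofs construct the linear pieces and then show that they fit together, which takes extra work when the solution is not unique. We give a short induction that constructs the whole path at once: release one multiplier from its bounds, solve, clip that multiplier to $[0,1]$, and solve again with it held there. Continuity and finiteness of the path are automatic, and singular kernels, repeated observations and ties are all allowed. We then recover the initialization, update and termination rules of the path algorithm.

**Keywords:** support vector machines, regularization path, parametric quadratic programming

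## 1. Introduction

Consider training data $(x_i,y_i)$, $i=1,\dots,n$, with $n_+\ge1$ labels equal to $+1$ and $n_-\ge1$ equal to $-1$. Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_K$. The SVM fits $f=\beta_0+g$, with $g\in\mathcal H_K$, by minimizing

$$J_\lambda(\beta_0,g)=\sum_{i=1}^n[1-y_if(x_i)]_++\frac\lambda2\|g\|^2. \tag{1}$$

Here $\lambda>0$, and $C=1/\lambda$ is the cost parameter. The linear SVM is the case $g(x)=\beta^Tx$.

The main result of Hastie et al. (2004) is that the multipliers for (1) are piecewise linear in $\lambda$, and the coefficients piecewise linear in $C$. They derive this by following the observations on and off the margin, assuming that each linear system met along the way has full rank.

Our proof rests on a simpler fact. If a convex problem has been solved with one variable left unbounded, then clipping that variable to an interval gives its correct value in the bounded problem. Clipping preserves piecewise linearity, so we can impose the bounds one at a time.

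Section 2 states the theorem and Section 3 proves it, using only linear algebra and convexity. Sections 4 and 5 deduce the path algorithm, Section 6 gives an example, and Section 7 compares the argument with earlier ones.

## 2. Problem Setup

By *piecewise linear* we always mean continuous, with finitely many affine pieces. Linear combinations, maxima and minima of finitely many piecewise linear functions are piecewise linear.

Let $\mathbf Q$ be the positive semidefinite matrix with entries $y_iy_jK(x_i,x_j)$. For $\alpha\in\mathbb R^n$ put $G_\alpha=\sum_j\alpha_jy_jK(\cdot,x_j)$, so that $\|G_\alpha\|^2=\alpha^T\mathbf Q\alpha$. The dual problem is to minimize

$$q_\lambda(\alpha)=\tfrac12\alpha^T\mathbf Q\alpha-\lambda\mathbf 1^T\alpha\quad\text{over}\quad P=\{\alpha\in[0,1]^n:\ y^T\alpha=0\}. \tag{2}$$

Given $\alpha\in P$ and a scalar $\alpha_0$, set

$$g=G_\alpha/\lambda,\qquad\beta_0=\alpha_0/\lambda,\qquad f=\beta_0+g. \tag{3}$$

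We say that the $\alpha_i$ are *Lagrange multipliers* for $f$ if

$$\alpha_i=1\ \text{ when }\ y_if(x_i)<1,\qquad\alpha_i=0\ \text{ when }\ y_if(x_i)>1. \tag{4}$$

These are the usual KKT conditions, and the standard calculation shows that they suffice for optimality. Since $[u]_+\ge\alpha_iu$, every $\alpha\in P$ and every $(\beta_0',g')$ satisfy

$$J_\lambda(\beta_0',g')\ \ge\ \mathbf 1^T\alpha-\langle G_\alpha,g'\rangle+\frac\lambda2\|g'\|^2\ =\ -\frac{q_\lambda(\alpha)}\lambda+\frac\lambda2\Big\|g'-\frac{G_\alpha}\lambda\Big\|^2. \tag{5}$$

Under (4), the fit (3) gives equality, and the last term vanishes. Hence $f$ minimizes (1), $\alpha$ solves (2), and all minimizers of (1) have the same $g$.

**Theorem 1** *There are piecewise linear functions $\alpha(\lambda)\in P$ and $\alpha_0(\lambda)$ on $[0,\infty)$ such that, for every $\lambda>0$, the fit (3) minimizes (1) and has Lagrange multipliers $\alpha(\lambda)$. The coefficients $\alpha_i/\lambda$ and $\beta_0$, and hence $g$ (or $\beta$), are piecewise linear in $C$.*

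There is no rank or general position assumption. Wherever the multipliers or the intercept are unique, the theorem describes them. Elsewhere it provides a continuous choice.

## 3. Piecewise Linearity

### 3.1 The Multipliers

For the induction we bound only the first $k$ coordinates, and allow any linear equations:

$$\min_{\alpha\in\mathbb R^n}q_\lambda(\alpha)\quad\text{subject to}\quad\mathbf B\alpha=c(\lambda),\quad\alpha_1,\dots,\alpha_k\in[0,1]. \tag{6}$$

**Lemma 2** *Suppose that $c$ is piecewise linear, that (6) is feasible for every $\lambda\ge0$, and that*

$$\mathbf Qd=0,\quad\mathbf Bd=0,\quad d_1=\dots=d_k=0\quad\Longrightarrow\quad d=0. \tag{$*$}$$

*Then (6) has a piecewise linear solution $\alpha(\lambda)$ on $[0,\infty)$.*

The dual (2) is the case $k=n$, $\mathbf B=y^T$, $c=0$, in which $(*)$ holds trivially.

**Proof** We use induction on $k$, for all $\mathbf B$ and $c$ at once.

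For $k=0$ the feasible points are $\mathbf B^+c(\lambda)+\mathbf Nv$, where $\mathbf B^+$ is the pseudoinverse and the columns of $\mathbf N$ are a basis of $\ker\mathbf B$. By $(*)$, $\mathbf N^T\mathbf{QN}$ is positive definite. So the minimizing $v$ exists and is linear in $(\lambda,c(\lambda))$.

For $k\ge1$, it is enough to find a piecewise linear $t(\lambda)\in[0,1]$ with the following property:

> Every feasible point can be moved to a feasible point with $\alpha_k=t(\lambda)$, without increasing $q_\lambda$.

Indeed, we can then replace the bounds on $\alpha_k$ by the equation $\alpha_k=t(\lambda)$. The new problem is feasible, has the same condition $(*)$, and has $k-1$ bounded coordinates. By induction it has a piecewise linear solution, and this also solves (6).

To find $t$, drop the bounds on $\alpha_k$ from (6).

- *The relaxed problem satisfies $(*)$.* By induction it has a piecewise linear solution $\tilde\alpha(\lambda)$. Take
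$$t(\lambda)=\min\{1,\max\{0,\tilde\alpha_k(\lambda)\}\}.$$
If $\alpha$ is feasible for (6), then $t$ lies between $\alpha_k$ and $\tilde\alpha_k$. Move from $\alpha$ straight toward $\tilde\alpha$ until the $k$th coordinate equals $t$. By convexity, the point reached is feasible and no worse than $\alpha$.

- *The relaxed problem violates $(*)$.* Then some $d$ has $\mathbf Qd=0$, $\mathbf Bd=0$, $d_1=\dots=d_{k-1}=0$ and $d_k\ne0$. Choose its sign so that $\mathbf 1^Td\ge0$. Moving in direction $d$ does not increase $q_\lambda$ for any $\lambda\ge0$, and preserves feasibility until $\alpha_k$ reaches a bound. Take $t\equiv1$ if $d_k>0$, and $t\equiv0$ if $d_k<0$. ∎

### 3.2 The Intercept

The intercept can be taken to be an order statistic of the residuals.

**Lemma 3** *Let $\alpha$ solve (2) at $\lambda>0$, and let $\alpha_0$ be the $n_-$th largest of the numbers $e_i=\lambda y_i-G_\alpha(x_i)$. Then (4) holds.*

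**Proof** Put $z_i=\alpha_i$ if $y_i=+1$, and $z_i=1-\alpha_i$ if $y_i=-1$. Then $P$ becomes $\{z\in[0,1]^n:\sum_iz_i=n_-\}$. Since $\lambda(1-y_if(x_i))=y_i(e_i-\alpha_0)$, condition (4) becomes

$$z_i=1\ \text{ when }\ e_i>\alpha_0,\qquad z_i=0\ \text{ when }\ e_i<\alpha_0. \tag{7}$$

We have $\partial q_\lambda/\partial z_i=-e_i$, and a minimizer has no feasible descent direction. So $z$ maximizes the linear function $\sum_i(e_i-\alpha_0)z_i$ over $P$; subtracting $\alpha_0$ changes it only by a constant. This function is at most $\sum_i[e_i-\alpha_0]_+$, with equality exactly when (7) holds. The indicator of $n_-$ largest residuals attains the bound, and therefore so does $z$. ∎

**Proof of Theorem 1** Take $\alpha(\lambda)$ from Lemma 2 and $\alpha_0(\lambda)$ from Lemma 3. The $e_i$ are piecewise linear, and hence so is $\alpha_0=\max_{|S|=n_-}\min_{i\in S}e_i$. Optimality follows from (5). Finally, dividing an affine piece $a+b\lambda$ by $\lambda$ gives $aC+b$. ∎

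This completes the proof of the main result. The model without an intercept needs only Lemma 2. There we omit the equation $y^T\alpha=0$, set $\alpha_0=0$, and read (4) from $\partial q_\lambda/\partial\alpha_i=\lambda(y_if(x_i)-1)$.

## 4. Initialization

We now derive the algorithm of Hastie et al. (2004) from the path just constructed, beginning with their two lemmas on large $\lambda$. By symmetry, assume $n_+\ge n_-$.

**Lemma 4** *For all large $\lambda$, $\alpha(\lambda)$ equals a fixed $\alpha^*$. This vector minimizes $\|G_\alpha\|^2$ over those $\alpha\in P$ that equal $1$ on the negative class, and any other such minimizer also solves (2) for these $\lambda$. If $n_+=n_-$, then $\alpha^*=\mathbf 1$.*

**Proof** A bounded affine function on a half-line is constant. Since $\alpha^*$ minimizes $q_\lambda$ for all large $\lambda$, it maximizes $\mathbf 1^T\alpha$ over $P$, and minimizes $\alpha^T\mathbf Q\alpha$ among the maximizers. Any other vector with these two properties has the same $q_\lambda$. On $P$ we have $\mathbf 1^T\alpha=2\sum_{y_i=-1}\alpha_i$, which is largest exactly when all these $\alpha_i$ equal $1$. For balanced classes this forces $\alpha=\mathbf 1$. ∎

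Next we find how long a fixed $\alpha$ stays optimal. For $\lambda>0$ a solution of (2) is nonzero, since $q_\lambda$ is negative at small nonzero points of $P$. It therefore has positive entries in both classes, and we can define

$$M=\max_{y_i=+1,\ \alpha_i>0}G_\alpha(x_i),\qquad m=\min_{y_i=-1,\ \alpha_i>0}G_\alpha(x_i).$$

**Lemma 5** *Let $\alpha$ solve (2) at $\lambda'$, and let $0<\lambda\le\lambda'$. Then $\alpha$ solves (2) at $\lambda$ if and only if $\lambda\ge(M-m)/2$. At equality, $\beta_0=-(M+m)/(M-m)$.*

**Proof** By Lemma 3 and (5), $\alpha$ is optimal exactly when some $\alpha_0$ satisfies (7). This means that $e_i\ge e_j$ whenever $z_i>0$ and $z_j<1$, that is,

$$\lambda(y_i-y_j)\ge G_\alpha(x_i)-G_\alpha(x_j).$$

These inequalities hold at $\lambda'$. Lowering $\lambda$ can break only those with $y_i=+1$ and $y_j=-1$, which together say that $2\lambda\ge M-m$. At equality, (7) forces $\alpha_0=\lambda-M=-(M+m)/2$. ∎

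Taking $\alpha=\alpha^*$ gives the starting values (19), (20) and (25) of Hastie et al. (2004), for balanced and unbalanced classes alike.

## 5. The Path

Consider an open interval $(\lambda_{\ell+1},\lambda_\ell)$ between breakpoints of $(\alpha,\alpha_0)$. Each $\alpha_i$ is affine there, so it is identically $1$, identically $0$, or strictly between the two throughout. Call the corresponding index sets $\mathcal L$, $\mathcal R$ and $\mathcal E$ (the *elbow*).

By (4), the points of $\mathcal E$ lie on the margin, so $(\mathbf Q\alpha)_i+y_i\alpha_0=\lambda$ for $i\in\mathcal E$. Differentiating this identity and $y^T\alpha=0$, we find that the slopes $b_j=d\alpha_j/d\lambda$ satisfy

$$\begin{pmatrix}0&y_{\mathcal E}^T\\y_{\mathcal E}&\mathbf Q_{\mathcal{EE}}\end{pmatrix}\begin{pmatrix}b_0\\b_{\mathcal E}\end{pmatrix}=\begin{pmatrix}0\\\mathbf 1\end{pmatrix}. \tag{8}$$

The same holds if, as in Hastie et al. (2004), we include in $\mathcal E$ every point that stays on the margin. Write $h^\ell=b_0+\sum_{j\in\mathcal E}b_jy_jK(\cdot,x_j)$, and let $\alpha_j^\ell$ and $f^\ell$ be the values at $\lambda_\ell$. Then

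$$\alpha_j=\alpha_j^\ell-(\lambda_\ell-\lambda)b_j,\qquad f=\frac{\lambda_\ell}\lambda\,(f^\ell-h^\ell)+h^\ell. \tag{9}$$

These are their equations (36), (38) and (39). They hold whatever the rank of (8).

### 5.1 Finding the Next Breakpoint

Call $i$ *critical* at $\lambda$ if $\alpha_i\in\{0,1\}$ and $y_if(x_i)=1$. By continuity and (4), only critical indices can change sets.

In this subsection only, we restrict attention to the nondegenerate case for which the original algorithm is specified. The multipliers are unique, and (8) is nonsingular whenever $\mathcal E\ne\emptyset$. There are also no ties: no point outside a nonempty $\mathcal E$ stays on the margin throughout a piece, and at each change of sets the indices named below are the only critical ones.

Suppose first that $\mathcal E\ne\emptyset$. As $\lambda$ decreases along (9), an index becomes critical in one of two ways:

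1. A multiplier in $\mathcal E$ reaches $0$ or $1$.
2. A point outside $\mathcal E$ reaches the margin, at $\lambda=\lambda_\ell\,(f^\ell(x_i)-h^\ell(x_i))/(y_i-h^\ell(x_i))$.

Either event forces a breakpoint, since continuing along (9) would violate the bounds or (4). Conversely, the sets must change at a breakpoint, since otherwise (8) would give the same slopes on both sides. Thus $\lambda_{\ell+1}$ is the first event, and the index concerned leaves or joins $\mathcal E$. Because $\sum_{\mathcal E}y_i\alpha_i$ is an integer, $\mathcal E$ is never a singleton, and its last two members reach their bounds and leave together.

If $\mathcal E=\emptyset$, then $\alpha$ stays fixed down to the value given by Lemma 5. If that value is positive, the two points attaining $M$ and $m$ are critical there. Below it $\alpha$ must move, and since $y^T\alpha=0$, both points join $\mathcal E$.

### 5.2 Termination

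By Theorem 1 there is a last piece, adjoining $\lambda=0$. On it $G_{\alpha(\lambda)}=u+\lambda v$ for fixed $u,v\in\mathcal H_K$. Comparison with $J_\lambda(0,0)=n$ gives $\|G_{\alpha(\lambda)}\|^2\le2n\lambda$, so $u=0$. Hence $g=v$ is constant, and so is $\beta_0$, which is an order statistic of the numbers $y_i-g(x_i)$.

A single $f$ therefore minimizes (1) for all small $\lambda$. It must have the least possible hinge loss, and the least $\|g\|$ among fits with that loss. For separable data it is the maximal margin classifier. In that case we may stop as soon as the loss is zero: for $\lambda'<\lambda$ we have $J_{\lambda'}\ge(\lambda'/\lambda)J_\lambda$, with equality at fits of zero loss.

### 5.3 Computational Complexity

Lemma 2 is a finite construction for every data set, but it makes up to two recursive calls per bound. In practice one would follow (8) and (9). Hastie et al. (2004) report, as an empirical observation, that the number of steps is a small multiple of $n$. This is not part of the theorem, and Gärtner et al. (2012) show that SVM paths can have exponentially many pieces.

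## 6. Example

Take a linear SVM with $x=(1,1,-1)$ and $y=(+1,+1,-1)$. The first two observations coincide, so any elbow system containing both is singular. The constraint is $\alpha_3=\alpha_1+\alpha_2$, and under it $q_\lambda=2\alpha_3^2-2\lambda\alpha_3$.

With the bounds on $\alpha_3$ dropped, the solution has $\tilde\alpha_3=\min(\lambda/2,2)$. Clipping gives $t=\min(\lambda/2,1)$. With $\alpha_3=t$ imposed, the recursion meets the direction $d=(-1,1,0)$, which sends $\alpha_1$ to $0$. The result is $\alpha=(0,t,t)$. The largest residual is $\alpha_0=\lambda-2t$, and so

$$\beta=\min(1,2C),\qquad\beta_0=[1-2C]_+.$$

## 7. Discussion

Piecewise linear paths for quadratic programs go back to Markowitz (1956) and Wolfe (1959), and Pontil and Verri (1998) observed the phenomenon for the SVM. Our contribution is the proof of Lemma 2.

The shortest earlier argument we know is the one given for the lasso by Mairal and Yu (2012, Lemmas 1 and 2). It has four steps: derive the optimality conditions, prove uniqueness under a rank assumption, interpolate between solutions with the same sign pattern, and take limits to join the pieces. Hobson et al. (2026) also argue by patterns, allowing dependent constraints but requiring a positive definite Hessian. The general scheme of Schmelzer and Hastie (2026) assumes that the systems corresponding to (8) are nonsingular.

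For the SVM, neither the multipliers nor the intercept need be unique (Burges and Crisp, 2000). A pattern argument for Theorem 1 therefore needs a fifth step, to choose solutions that agree where the pieces meet. Lemma 2 replaces all five by one induction, in which every function is built from $\lambda$ by affine maps and clipping. The optimality conditions enter only afterwards, to pass from the multipliers to the classifier. The pattern argument does give an explicit bound on the number of pieces, which we have not pursued.

Singular problems have been treated before by other means. Gärtner et al. (2009) use linear complementarity, symbolic perturbation and the finite termination of the criss-cross method; their path may jump. Ong et al. (2010) and Sentelle et al. (2016) extend the SVM path algorithm to semidefinite kernels, and Spjøtvold et al. (2007) study continuous selections for convex parametric quadratic programs. The second case of Lemma 2 shows why the SVM never needs a jump. Along a null direction $d$ of $\mathbf Q$, the slope $-\lambda\mathbf 1^Td$ of the objective cannot change sign as $\lambda>0$ varies.

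Two of our ingredients have familiar sources. Dropping a constraint, and restoring it as an equation if it is violated, is the recursion in Seidel's (1991) algorithm for linear programming. We always restore an equation, with the clipped value as its moving right-hand side, so that one recursion serves every $\lambda$. Lemma 3 and the proof of Lemma 5 use a form of the threshold test for SVM optimality in Keerthi et al. (2001).
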